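# On the Undecidability of Joint Detection and Decoding over Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a frame-synchronous link over a discrete memoryless channel (DMC) whose receiver has to decide whether a packet was sent and then decode it. The false-alarm and misdetection probabilities must decay with prescribed exponents, whereas the decoding error probability need only vanish. The largest achievable rate is known when the misdetection exponent is zero. We fix any positive rational misdetection exponent and show that no algorithm can decide, given a DMC with rational transition probabilities and a rational false-alarm exponent, whether this rate is below the Shannon capacity. Hence, over DMCs with unrestricted finite alphabets, the largest rate has no computable single-letter formula, and every computable family of converse bounds on it is loose for some channel. The proof is a reduction from the subgroup tests used to refute the Aldous–Lyons conjecture.

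## I. Introduction

In sensor networks and random-access systems, a transmitter is silent during most frames. Its receiver must therefore tell a codeword from noise before it can decode. Lancho, Östman, and Durisi [1] derived nonasymptotic bounds for this setting. They used them on the binary-input AWGN channel to find when detection, rather than decoding, limits the rate.

Their converse contains an optimization over all distributions on input sequences. They could evaluate it only after fixing a random-coding ensemble or dropping the detection constraints. One may hope that this difficulty disappears for long packets, as it does in ordinary channel coding. This leads to our question: given a memoryless channel and the detection requirements, can one determine whether detection costs any rate?

*Prior Art:* Wang [2] and Wang, Chandar, Chung, and Wornell [3] posed the problem of characterizing, for a DMC, the tradeoff among the rate, the false-alarm (FA) exponent, and the misdetection (MD) exponent. They found a single-letter solution when the MD exponent is zero, and inner and outer bounds otherwise. Weinberger and Merhav obtained the exact exponents of constant-composition random codes [4] and extended the analysis to a choice between two channels [5]. Further finite-blocklength bounds appear in [6]. To our knowledge, the optimal tradeoff for general DMCs has remained open.

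Capacity is known to be uncomputable in other models. Elkouss and Pérez-García [7] proved this for channels with memory, and Agarwal [8] observed that such a result excludes finite-letter formulas. Recent results cover quantum channels [9] and Gaussian networks [10]. The closest in method is [9], which starts, as we do, from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick [11], [12].

*Contributions:* We show that the problem of [2], [3] has no computable solution for general DMCs. For every fixed positive rational MD exponent, it is undecidable whether the detection requirements are compatible with communication at capacity. The model is classical, memoryless, and point-to-point, and no exponent is required of the decoding error.

The main step is a converse that holds for all codes on a suitably designed channel. It shows that a nearly optimal code must link its coordinates into a bounded-degree structure that almost passes a prescribed subgroup test. The alphabets of these channels grow with the test. Our results do not exclude formulas for particular channels, such as the one evaluated in [1].

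*Notation:* Logarithms are natural. A rate or exponent is called *rational* if it is a rational number of bits, and a DMC is rational if its transition probabilities are. We write $[n]=\{1,\dots,n\}$, use $h_{\rm b}$ for the binary entropy function, and let $\mathbf Y_{\sim i}$ be the vector $\mathbf Y$ without its $i$th entry.

## II. System Model

Let $W(y|x)$ be a DMC whose input alphabet contains an idle symbol $\varnothing$. Put $Q=W(\cdot|\varnothing)$, and let $C$ be the Shannon capacity of $W$. A code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in\mathcal X^n$ and a partition $\mathcal R_0,\dots,\mathcal R_M$ of $\mathcal Y^n$, where $\mathcal R_0$ corresponds to the decision "idle." As in [1], [4], the FA, MD, and inclusive-error probabilities are

$$
P_{\rm FA}=Q^n(\mathcal R_0^c),\qquad
P_{\rm MD}=\frac1M\sum_{m}W^n(\mathcal R_0|\mathbf c_m),\qquad
P_{\rm IE}=\frac1M\sum_{m}W^n(\mathcal R_m^c|\mathbf c_m).
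$$

A rate $R\ge0$ is *achievable for* $(E_{\rm FA},E_{\rm MD})$ if there are codes, one for each $n$, with $P_{\rm IE}\to0$ and

$$
M\ge e^{nR-o(n)},\qquad P_{\rm FA}\le e^{-nE_{\rm FA}+o(n)},\qquad P_{\rm MD}\le e^{-nE_{\rm MD}+o(n)}.
$$

We let $C(E_{\rm FA},E_{\rm MD})$ be the supremum of these rates, or zero if there are none. It never exceeds $C$.

The randomized codes of [1] give the same quantity: by Markov's inequality, some realization has all three error probabilities at most four times their means. We shall also use the following *scaling property*. Replacing $W$ by its $k$-fold extension $W^k$ and multiplying both exponents by $k$ multiplies $C(E_{\rm FA},E_{\rm MD})$ and $C$ by $k$.

## III. Undecidability Results

**Theorem 1.** *Fix a rational $E_{\rm MD}>0$. The set of pairs $(W,E_{\rm FA})$, with $W$ a rational DMC and $E_{\rm FA}>0$ rational, for which*

$$
C(E_{\rm FA},E_{\rm MD})<C \tag{1}
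$$

*is not recursively enumerable. In particular, (1) is undecidable.*

*Proof:* See Section IV. ∎

**Corollary 1.** *Let the input be a rational DMC and two positive rational exponents.*

1. *No algorithm produces, for every input, a sequence of upper bounds on $C(E_{\rm FA},E_{\rm MD})$ whose infimum is $C(E_{\rm FA},E_{\rm MD})$.*
2. *For any fixed $B>0$, no algorithm computes $C(E_{\rm FA},E_{\rm MD})$ to within $B$ for every input.*
3. *There is no function $\Upsilon(W,R,E_{\rm FA},E_{\rm MD})$, approximable from above by an algorithm on rational arguments, such that $R$ is achievable if and only if $\Upsilon\ge0$.*

*Proof:* Since $C$ is computable, an algorithm as in item 1 would certify (1) whenever it holds. An algorithm as in item 2, applied to $W^k$ for $k=1,2,\dots$, would yield one as in item 1. Given $\Upsilon$, one could certify (1) by searching for a rational $R\in(0,C)$ with $\Upsilon<0$. ∎

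*Remark 1.* Item 3 covers formulas built from finitely many maximizations and minimizations of computable continuous information measures over probability simplices of computable dimension. The formula may use any number of auxiliary variables and any computable number of channel letters.

## IV. A Family of Hard Channels

### A. Templates

A *template* consists of three finite sets:

- a set $\mathcal N$ of *names*;
- a set of *types* $\tau$, each with a nonempty set $\mathcal N_\tau\subset\mathcal N$;
- a set of *colors* $\kappa$, each with a name $\nu(\kappa)$ and a nonempty set $\Theta(\kappa)$ of types, where $\nu(\kappa)\in\mathcal N_\tau$ for all $\tau\in\Theta(\kappa)$.

Put $\mathcal N(\kappa)=\bigcup_{\tau\in\Theta(\kappa)}\mathcal N_\tau$ and $\rho_\kappa=\sum_{\tau\in\Theta(\kappa)}1/|\mathcal N_\tau|$.

A *configuration* assigns to each position $i\in[n]$ a color $\kappa_i$ and a map $\pi_i:\mathcal N(\kappa_i)\to[n]$. Write $\nu_i=\nu(\kappa_i)$ and $\Theta_i=\Theta(\kappa_i)$. Position $i$ is *correct* if $\pi_i(\nu_i)=i$ and, for all $\tau\in\Theta_i$ and $\nu\in\mathcal N_\tau$, the position $i'=\pi_i(\nu)$ satisfies

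$$
\nu_{i'}=\nu,\qquad \tau\in\Theta_{i'},\qquad \pi_{i'}=\pi_i\ \text{ on }\mathcal N_\tau .
$$

A configuration is *perfect* if all positions are correct. In that case the sets $\pi_i(\mathcal N_\tau)$, called *faces* of type $\tau$, partition the positions with $\tau\in\Theta_i$. The total number of faces is $\sum_i\rho_{\kappa_i}$.

**Lemma 1.** *From a Turing machine one can compute a template with the following properties. If the machine halts, there is a perfect configuration. Otherwise, for some $\gamma>0$, at least a fraction $\gamma$ of the positions of every configuration are incorrect.*

*Proof:* See Appendix A. ∎

### B. The Channel

Fix a template with at least one color. The other parameters are a large integer $\mu$, an integer $A\ge4$, a number $\delta>0$ whose inverse is a multiple of $A$, and positive integer *multiplicities* $L_\kappa$. Set $t=A\delta^2$. Then $t\le\delta$, and $1/t$ is an integer.

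*Ports.* Let $r$ be one more than the number of types, and let $\mathcal J=\mathbb F_2^r$. Give the types distinct nontrivial characters $\chi_\tau:\mathcal J\to\{\pm1\}$.

A *port* $m$ consists of a type $\tau$, a nonempty set $\mathcal N_m\subset\mathcal N_\tau$, and a nontrivial character $\chi_{m,\nu}$ for each $\nu\in\mathcal N_m$. The *main port* of $\tau$ has $\mathcal N_m=\mathcal N_\tau$ and all its characters equal to $\chi_\tau$. The other ports are *auxiliary*. Color $\kappa$ *has* port $m$ if $\tau\in\Theta(\kappa)$ and $\nu(\kappa)\in\mathcal N_m$.

Each port receives a prime $p_m$, and we put $\mu_m=\frac12\log p_m$. The auxiliary ports receive the first primes, and the main ports receive the first primes above $e^{2\mu}$. We take $\mu$ large enough that all these primes are distinct. The $\mu_m$ are then linearly independent over $\mathbb Q$. By Bertrand's postulate, $\mu\le\mu_m\le\mu+r$ for main ports.

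*Cells.* Fix a color $\kappa$ with name $\nu$, and let $m$ range over its ports. Define

$$
\mathcal G_\kappa=\prod_m\mathbb F_{p_m}^2,\qquad q_\kappa=\prod_m p_m .
$$

We write $g=(g_m^+,g_m^-)_m$ for an element of $\mathcal G_\kappa$. A *state* $j\in\mathcal J$ selects one coordinate of each port:

$$
o_j(g)=\big(g_m^{\chi_{m,\nu}(j)}\big)_m .
$$

A *guess* is a vector $\alpha\in\mathcal J^{\mathcal N(\kappa)\setminus\{\nu\}}$. It determines the signs

$$
\sigma_m(\alpha)=\prod_{\nu'\in\mathcal N_m\setminus\{\nu\}}\chi_{m,\nu'}(\alpha_{\nu'}).
$$

A *cell* with guess $\alpha$ is a subset $F\subset\mathcal G_\kappa$ obtained by fixing $g_m^{\sigma_m(\alpha)}$ for every $m$. It has $q_\kappa$ elements, and

$$
\log|o_j(F)|=\tfrac12\log q_\kappa+\phi_\alpha(j),\qquad
\phi_\alpha(j)=-\sum_m\mu_m\,\sigma_m(\alpha)\,\chi_{m,\nu}(j). \tag{2}
$$

The signs of the ports with $|\mathcal N_m|=2$ determine $\alpha$. Hence $\alpha$ can be recovered both from $F$ and from the function $\phi_\alpha$.

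Two elements of $\mathcal G_\kappa$ *conflict* if no cell contains both. This relation depends only on their difference, so every element conflicts with the same number $d_\kappa\ge1$ of elements. Put $\eta_\kappa=(\log q_\kappa)/(2d_\kappa)$.

*Transition law.* The inputs other than $\varnothing$ are the triples $(\kappa,l,g)$, with *label* $l\in[L_\kappa]$ and $g\in\mathcal G_\kappa$. The output is $(\kappa,l,J,K,O)$. The state $J$ is uniform on $\mathcal J$, and the *mode* $K\in\{0,1,2\}$ is drawn independently. The observation $O$ depends on the mode:

- In mode 0, it is $o_J(g)$.
- In mode 1, it is the unordered pair $\{g,g'\}$, with $g'$ uniform among the elements that conflict with $g$.
- In mode 2, it is an erasure with probability $1/(2d_\kappa)$, and $g$ otherwise.

Let $\mathcal O_{\kappa,k}$ be the alphabet of $O$ in mode $k$. For $0\le a\le\delta$, let $W_a$ be the channel with mode distribution

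$$
w_a=(1-3\delta,\ 2\delta-a,\ \delta+a).
$$

The actual channel is $W=W_0$. We write $w=w_0$ and $v=w_\delta$, so that $D(v\|w)=\delta\log2$.

*Idle distribution.* Set

$$
Q(\kappa,l,j,k,o)=\frac{Q_0(\kappa)\,Q_1(k)}{2^r\,|\mathcal O_{\kappa,k}|},\qquad
Q_1(k)=\frac{v(k)}{z_t}\left(\frac{v(k)}{w(k)}\right)^{1/t}, \tag{3}
$$

where $z_t$ is a normalizing constant and $\sum_\kappa L_\kappa Q_0(\kappa)=1$. The divergence $D_a(\kappa)=D(W_a(\cdot|\kappa,l,g)\|Q)$ does not depend on $(l,g)$. It involves $Q_0$ only through the term $-\log Q_0(\kappa)$. We can therefore compute a positive rational $Q_0$ and a number $\Gamma$ such that, for all $\kappa$,

$$
\Gamma\le D_\delta(\kappa)+\delta\eta_\kappa-\tfrac t2\mu^2\rho_\kappa\le\Gamma+t^2 . \tag{4}
$$

*Capacity.* Translating $g$ or permuting the labels corresponds to a permutation of the outputs that preserves $Q$. Let $I_\kappa$ be the mutual information of $W$ for fixed $(\kappa,l)$ and uniform $g$. Let $P_X^*$ draw $\kappa$ from

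$$
p^*(\kappa)\propto L_\kappa e^{I_\kappa}
$$

and then draw $(l,g)$ uniformly. By symmetry, $D(W(\cdot|x)\|P_Y^*)=\log\sum_\kappa L_\kappa e^{I_\kappa}$ for every $x\ne\varnothing$.

We call the multiplicities *admissible* if this number exceeds $D(Q\|P_Y^*)$, in which case it equals $C$. Multiplying all $L_\kappa$ by a large integer, and dividing $Q_0$ by it, ensures admissibility without changing $p^*$.

### C. Achievability and Converse Bounds

The construction works as follows. Because of the weights in $Q_1$, misdetection typically occurs when the modes have frequencies $v$ instead of $w$. The sum $R+E_{\rm FA}$ therefore rewards codes for which mode 1 is more informative than mode 2. This reward has order $\delta$. It is largest when the posterior of each symbol, given the other outputs, is uniform on a cell.

A second effect, of order $t$, penalizes the variance of the output log-likelihood. This penalty is smallest when the guesses of these cells are the states of other positions, and the positions so linked form complete faces.

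**Theorem 2.** *One can compute $c_0\ge1$ from the template, and $A$ from the template and $\mu$, such that the following holds for every $\delta$ and all admissible multiplicities. Suppose there is a perfect configuration whose color frequencies $p$ satisfy $(1-\delta)p\le p^*$. Then $C(E_{\rm FA},\delta\log2)=C$ whenever*

$$
0\le E_{\rm FA}\le\Gamma-C-c_0\mu t .
$$

*Proof:* See Appendix B. ∎

**Theorem 3.** *Suppose that at least a fraction $\gamma>0$ of the positions of every configuration are incorrect. Fix $c_0$, then a sufficiently large $\mu$, and then any $A$. For all sufficiently small $\delta$, uniformly in the multiplicities, every rate $R$ achievable for $(E_{\rm FA},\delta\log2)$ satisfies*

$$
R+E_{\rm FA}\le\Gamma-3c_0\mu t .
$$

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 1

Given a Turing machine, compute the template of Lemma 1. If it has no colors, the machine does not halt. Otherwise, take $c_0$ and $A$ from Theorem 2, and consider the pairs $(\mu,\delta)$ for which $k=E_{\rm MD}/(\delta\log2)$ is an integer.

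For each such pair, compute a finite family of admissible multiplicity vectors such that every distribution $p$ on the colors satisfies $(1-\delta)p\le p^*$ for some member. It suffices that the distributions $p^*$ form a fine enough net. For each member, compute a rational

$$
E_{\rm FA}\in[\Gamma-C-2c_0\mu t,\ \Gamma-C-c_0\mu t]
$$

and form the instance $(W^k,kE_{\rm FA})$. Discard $(\mu,\delta)$ unless all these exponents are positive. For fixed $\mu$ they are positive when $\delta$ is small, because (4) gives $\Gamma-C=D(v\|Q_1)+O(1)\to\infty$ uniformly in the multiplicities.

If the machine halts, Theorem 2 and the scaling property show that every family contains an instance violating (1). If it does not halt, Theorem 3 shows that all instances of some family satisfy (1). An enumeration of the instances satisfying (1) would thus yield an enumeration of the nonhalting machines, which is impossible. ∎

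## V. Conclusion

For a positive rational MD exponent, no algorithm can tell on every DMC whether packet detection costs rate. This contrasts with the single-letter solution at MD exponent zero. It also shows that no computable relaxation of the converse in [1] can give the exact asymptotic rate on all DMCs. Whether the problem remains undecidable for fixed alphabet sizes is open.

## Appendix A: Proof of Lemma 1

We use the following consequence of [11, Thms. 7.3 and 7.4] and [12, Thm. 2.31]. It is obtained by taking the conjunction of the challenges of positive probability in the subgroup test constructed there.

> From a Turing machine one can compute a finite generating set, a finite subset $\mathcal B$ of the free group on it, and a family $\mathcal A$ of subsets of $\mathcal B$ with the following properties. Call a point $\omega$ of a finite action of the free group *accepted* if $\{b\in\mathcal B:\omega b=\omega\}\in\mathcal A$. If the machine halts, all points of some nonempty finite action are accepted. Otherwise, the fraction of accepted points is bounded away from one over all finite actions.

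We may assume that $\mathcal B$ is a ball of radius at least one around the identity $e$. Below, $s$ denotes a generator or its inverse. The template is defined as follows.

- The names are $\mathcal N=[|\mathcal B|^4]$.
- A type is a map $\tau:\mathcal B\to\mathcal N$ with $\{b:\tau(b)=\tau(e)\}\in\mathcal A$, and $\mathcal N_\tau$ is its image.
- A color is a pair $(\tau_0,\Theta)$ with $\tau_0\in\Theta$, and its name is $\nu=\tau_0(e)$. Every $\tau\in\Theta$ must satisfy $\nu\in\mathcal N_\tau$, and $\tau(bs)=\tau_0(s)$ whenever $\tau(b)=\nu$ and $bs\in\mathcal B$.

Suppose that all points of a finite action are accepted. Name them greedily so that names are distinct within each set $\omega\mathcal B\mathcal B$. Let $\tau_\omega(b)$ be the name of $\omega b$. Give $\omega$ the color $(\tau_\omega,\{\tau_{\omega'}:\omega\in\omega'\mathcal B\})$, and let $\pi_\omega(\nu)$ be the point of $\omega\mathcal B\mathcal B$ with name $\nu$. This configuration is perfect, and its faces are the sets $\omega'\mathcal B$.

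Conversely, take a configuration with $\varepsilon n$ incorrect positions. Let $\tau_i$ be the first component of $\kappa_i$, and define $i\cdot s=\pi_i(\tau_i(s))$. If $i$ is correct and $b,bs\in\mathcal B$, then $i'=\pi_i(\tau_i(b))$ satisfies

$$
i'\cdot s=\pi_{i'}(\tau_{i'}(s))=\pi_{i'}(\tau_i(bs))=\pi_i(\tau_i(bs)).
$$

By induction, following the reduced word $b\in\mathcal B$ from a correct position $i$ leads to $\pi_i(\tau_i(b))$. This equals $i$ exactly when $\tau_i(b)=\tau_i(e)$.

The same calculation gives $(i\cdot s)\cdot s^{-1}=i$ for correct $i$. Each generator therefore acts injectively on the correct positions. Extend it to a permutation of $[n]$, whose inverse then agrees with $i\mapsto i\cdot s^{-1}$ outside $\varepsilon n$ positions. In the resulting action, all but $O(\varepsilon n)$ points are accepted, with a constant depending only on $\mathcal B$. If the machine does not halt, $\varepsilon$ is thus bounded away from zero. ∎

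## Appendix B: Proof of Theorem 2

In this appendix, $c$ denotes constants computable from the template and $\mu$, and $c'$ denotes constants computable from the template alone.

### A. A linear code for each port

Let $B_k$ be the $k\times k$ matrix with $1$ above the diagonal, $0$ on it, and $-1$ below it. Consecutive entries of $B_kz$ differ by $z_a+z_{a+1}$, so every vector in the kernel alternates in sign. It follows that, over any field, $B_k$ has corank $k\bmod2$. Its principal submatrices have the same form. This parity phenomenon is familiar from the representation of delta-matroids [13].

For a port $m$, let $k=|\mathcal N_m|$ and let $z$ be uniform on $\mathbb F_{p_m}^{\mathcal N_m}$. Assign $(g^+_m,g^-_m)=(z_\nu,(B_kz)_\nu)$ to each name $\nu\in\mathcal N_m$, with the two entries exchanged for one fixed name.

If $(B_kz)_\nu$ is observed at $k'$ names and $z_\nu$ at the others, the observations have rank $k-(k'\bmod 2)$. Thus, observing the coordinate with sign $b_\nu$ at each name gives rank

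$$
k-\tfrac12\Big(1+\prod_\nu b_\nu\Big). \tag{5}
$$

In particular, the observations at the names other than $\nu$ determine the coordinate at $\nu$ with sign $\prod_{\nu'\ne\nu}b_{\nu'}$. They leave the other coordinate uniform.

Let the perfect configuration have $\ell$ positions. Place $\lfloor(1-\delta)n/\ell\rfloor$ disjoint copies of it in $[n]$. Color the remaining *dummy* positions so that the color frequencies tend to $p^*$, and set all labels to 1. Use an independent vector $z$ for every face and every port of its type, and put $G_i=0$ at dummy positions. The resulting vector $\mathbf G$ is uniform on a subgroup $\mathcal H$.

Call two positions *neighbors* if they share a face. Let $i$ be a nondummy position whose neighbors are all in mode 0. By (5), given the other outputs, $G_i$ is uniform on a cell with guess $\alpha_\nu=J_{\pi_i(\nu)}$. An observation of $G_i$ then carries $\log q_{\kappa_i}$ nats in mode 1, because a cell contains no conflicting pair. It carries $\log q_{\kappa_i}-\eta_{\kappa_i}$ nats in mode 2.

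### B. The detector

Let $\mathbf o^0$ collect the observations in mode 0, and let $P$ denote probabilities induced by $\mathbf G$. On outputs with the chosen colors and labels, define the distribution

$$
V(\mathbf y)=2^{-rn}\prod_iv(k_i)\cdot P(\mathbf o^0|\mathbf j,\mathbf k)\prod_{i:k_i\ne0}P(o_i|\mathbf o^0,\mathbf j,\mathbf k).
$$

Write $\mathbb E_v$ for expectation when the modes have distribution $v$, and put

$$
\Lambda=\log\frac{Q^n(\mathbf Y)}{V(\mathbf Y)}-\sum_i\log\frac{Q_1(K_i)}{v(K_i)},\qquad
E=D(v\|Q_1)-\frac1{nt}\log\mathbb E_v\big[e^{t\Lambda}\big].
$$

By translation symmetry, $\Lambda$ has the same distribution for every input in $\mathcal H$.

The detector accepts if $V(\mathbf Y)\ge e^{nE}Q^n(\mathbf Y)$. Its FA probability is at most $e^{-nE}$. By (3), $w(k)(Q_1(k)/v(k))^t=v(k)z_t^{-t}$. Hence, for every input in $\mathcal H$, Chernoff's bound gives

$$
P_{\rm MD}\le e^{tnE}z_t^{-tn}\,\mathbb E_v\big[e^{t\Lambda}\big]=e^{-nD(v\|w)}=2^{-n\delta}.
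$$

We next estimate $E$. By (5),

$$
\Lambda=\text{const}-\sum_{\text{faces}}\ \sum_m\mu_m\prod_{\nu\in\mathcal N_m}\chi_{m,\nu}(J_{i(\nu)})+\sum_i\Lambda_i .
$$

Here $m$ ranges over the ports of the type of the face, and $i(\nu)$ is the member of the face with name $\nu$. Each $\Lambda_i$ is bounded by $c$ and depends only on the channel randomness at $i$ and its neighbors. It vanishes when these positions are all in mode 0.

The main ports contribute mutually orthogonal characters, and the auxiliary ports contribute a sum with variance at most $c'n$. Therefore

$$
\operatorname{Var}_v\Lambda\le\mu^2\sum_i\rho_{\kappa_i}+c'\mu n+c\delta n. \tag{6}
$$

We use the following bound [14, Thm. 9.1.7]. If $N$ random variables are bounded by $B$ in absolute value and have a dependency graph of maximum degree less than $D$, then the $k$th cumulant of their sum has magnitude at most $2^{k-1}k^{k-2}ND^{k-1}B^k$. Summing the cumulant series gives, for $t\le1/c$,

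$$
\log\mathbb E_v\big[e^{t\Lambda}\big]\le t\,\mathbb E_v[\Lambda]+\tfrac{t^2}2\operatorname{Var}_v\Lambda+ct^3n. \tag{7}
$$

Moreover, $nD(v\|Q_1)-\mathbb E_v[\Lambda]=\sum_iD_\delta(\kappa_i)-\hat I$. Here $\hat I$ is $I(\mathbf G;\mathbf O^0|\mathbf J,\mathbf K)$ plus the information that each remaining observation carries separately given $\mathbf O^0$, all computed under $v$.

Compare $\hat I$ with the chain-rule expansion of $I(\mathbf G;\mathbf Y)$ under $w$, taking $\mathbf O^0$ first. The first terms agree. A position and one of its neighbors are both outside mode 0 with probability at most $c\delta^2$, and there are $\delta n+O(1)$ dummy positions. The observation at the end of Part A then gives, for large $n$,

$$
I(\mathbf G;\mathbf Y)-\hat I\ge\delta\sum_i\eta_{\kappa_i}-c\delta^2n. \tag{8}
$$

Combining (4) and (6)–(8), and using $t\le\delta$, we obtain

$$
\tfrac1nI(\mathbf G;\mathbf Y)+E\ge\Gamma-c'\mu t-c\delta^2\ge\Gamma-c_0\mu t. \tag{9}
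$$

For the last step we choose $A\ge c$ and $c_0=c'+1$. This choice also ensures $t\le1/c$.

### C. Reaching capacity

Let $R_0=\lim I(\mathbf G;\mathbf Y)/n$, so that $0<R_0\le C$, and fix a small $\varepsilon>0$. Since $\mathbf G$ consists of independent copies of one block and constant symbols, $\mathcal H$ contains a code of rate $R_0-\varepsilon$ with vanishing error probability.

Form $\lceil e^{n(C-R_0)}\rceil$ independent random images of this code. Each image is obtained by uniformly permuting the positions, translating the $g_i$, and permuting the labels. The detector accepts on the union of the corresponding images of its acceptance set. Its MD exponent is at least $\delta\log2$. By (9), its FA exponent is at least $\Gamma-C-c_0\mu t$.

The decoder first looks for the unique image containing a codeword $\mathbf x$ with

$$
\log\frac{W^n(\mathbf Y|\mathbf x)}{(P_Y^*)^n(\mathbf Y)}\ge n(C-\varepsilon/2),
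$$

and then decodes within that image. The transmitted codeword passes this test with probability tending to one. A codeword of another image is independent of $\mathbf Y$, and its distribution is at most $e^{o(n)}(P_X^*)^n$. It therefore passes with probability at most $e^{-n(C-\varepsilon/2)+o(n)}$. By the union bound, the rate $C-\varepsilon$ is achievable. ∎

## Appendix C: Proof of Theorem 3

Fix the template, $\mu$, and $A$, and let $\delta\to0$. The constants $c$ and the terms $O(\cdot)$ and $o(\cdot)$ are uniform in $n$, the multiplicities, and the input distribution. A bar denotes an average over $i\in[n]$, and we drop color subscripts when they are clear.

### A. Reduction to a test channel

**Lemma 2.** *Under the assumptions of Theorem 3, fix the colors and labels of $n$ positions and any distribution of $\mathbf G$. Let $nI_W$ be the mutual information across $W^n$. There is a test channel, with output $\mathbf Z$, that satisfies*

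$$
I_W+\tfrac1nD(P_{\mathbf Z}\|Q^n)\le\Gamma-3c_0\mu t-t. \tag{10}
$$

*It differs from $W^n$ only in the distributions of the modes and states. The modes are i.i.d. with some distribution $w_a$. The states are drawn sequentially, depending on $\mathbf G$, on earlier states, and on private randomness. The one-step log-likelihood ratios with respect to $W^n$ are bounded, and the one-step conditional divergences always sum to at most $n(\delta\log2-t^2/2)$.*

We first deduce the theorem. Let $\mathbf X$ be the codeword of a uniform message. Let $\mathcal D$ be its set of idle positions, and write $\mathbb E|\mathcal D|=\zeta n$. Obtain $\mathbf X'$ by replacing each idle symbol by a fixed nonidle symbol, and let $\mathbf Y'$ be its output under $W^n$.

Apply Lemma 2 conditionally on the colors and labels of $\mathbf X'$, and call the output $\mathbf Z'$. The colors and labels are received noiselessly. Their entropy is therefore added to the mutual information and subtracted from the divergence, so that

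$$
I(\mathbf X';\mathbf Y')+D(P_{\mathbf Z'}\|Q^n)\le n(\Gamma-3c_0\mu t-t).
$$

Overwrite the positions in $\mathcal D$ by fresh samples from $Q$. This turns $\mathbf Y'$ into the true output $\mathbf Y$, and $\mathbf Z'$ into a vector $\mathbf Z$. We have $I(\mathbf X;\mathbf Y)\le I(\mathbf X';\mathbf Y')+nh_{\rm b}(\zeta)$.

Let $Q'$ be $Q$ with a uniform mode. Condition on $\mathcal D$, use convexity, and bound $H(\mathbf Z'_{\mathcal D}|\mathcal D)$ by the cross-entropy with $Q'$. This gives

$$
D(P_{\mathbf Z}\|Q^n)\le D(P_{\mathbf Z'}\|Q^n)+nh_{\rm b}(\zeta)-\mathbb E\sum_{i\in\mathcal D}\log\frac{Q'(Z'_i)}{Q(Z'_i)} .
$$

Since $Q_1(0)\le2^{-1/t}/(2\delta)$, the last expectation is at least $\zeta n/(2t)$ for small $\delta$. Also, $2h_{\rm b}(\zeta)-\zeta/(2t)\le2e^{-1/(4t)}\le t$. Hence

$$
I(\mathbf X;\mathbf Y)+D(P_{\mathbf Z}\|Q^n)\le n(\Gamma-3c_0\mu t). \tag{11}
$$

Now fix $\delta$ and let $n\to\infty$ along codes with MD exponent $\delta\log2$. By Chebyshev's inequality for martingales, the log-likelihood ratio of the test channel is at most $n(\delta\log2-t^2/4)$ with probability tending to one under that channel. A change of measure gives $P_{\mathbf Z}(\mathcal R_0)\to0$. By data processing,

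$$
D(P_{\mathbf Z}\|Q^n)\ge P_{\mathbf Z}(\mathcal R_0^c)\log(1/P_{\rm FA})-\log2 .
$$

Together with Fano's inequality and (11), this proves Theorem 3. The remaining parts prove Lemma 2.

### B. A single-letter inequality

Introduce a hypothetical mode 3 that reveals $g$. For a distribution $P$ on $\mathcal G_\kappa$, let $I_k(P)$ be the mutual information in mode $k$. For the uniform distribution on a cell, these quantities equal

$$
h_0=\tfrac12\log q,\qquad h_1=h_3=\log q,\qquad h_2=\log q-\eta .
$$

Mode 0 reveals each coordinate with probability $1/2$, so Shearer's inequality gives

$$
I_0(P)\ge\tfrac12H(P). \tag{12}
$$

Let $F(P)$ be a cell of largest probability, and define

$$
\Delta(P)=\big(I_2(P)-h_2\big)-\big(I_1(P)-h_1\big).
$$

**Lemma 3.** *We have $\Delta(P)\ge0$, with equality exactly when $P$ is uniform on a cell. Moreover, $1-P(F(P))\le c\Delta(P)$, and $|I_k(P)-h_k|\le c\Delta(P)$ for $k=0,\dots,3$.*

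*Proof:* In a conflict-free set, any two elements agree in at least one coordinate of each port. The projection of the set on each port therefore lies in a row or a column. Hence the set has at most $q$ elements. If it has $q$ elements, it is a product of rows and columns, and it contains two elements that differ in every port. The cell containing these two is then the set itself.

Let $\Psi=\sum P(g)\log(1+P(g')/P(g))$, summed over ordered conflicting pairs. Then $I_1=H-\Psi/d$ and $I_2=(1-\frac1{2d})H$, so

$$
2d\,\Delta=\log q-H+2\Psi .
$$

Let $P^+(g)$ be the total probability of $g$ and the elements that conflict with it. We follow the Caro–Wei argument [15]. Give the elements independent exponential clocks with rates $P(g)$. Those that ring before all their conflicting elements form a conflict-free set, so $\sum_gP(g)/P^+(g)\le q$. By Jensen's inequality,

$$
H\le\log q+\sum_gP(g)\log\frac{P^+(g)}{P(g)}\le\log q+\Psi .
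$$

Thus $2d\,\Delta\ge\max\{\Psi,|H-\log q|\}$. This proves the first assertion and the bounds for $k=1,2,3$.

By compactness, it suffices to prove the remaining bounds when $P$ is close to uniform on a cell $F$. We may then assume that $P\ge1/(2q)$ on $F$. Let $\varepsilon=1-P(F)$. Every element outside $F$ conflicts with an element of $F$, so

$$
\Psi\ge\varepsilon\log\Big(1+\frac1{2q\varepsilon}\Big).
$$

It follows that $\varepsilon+h_{\rm b}(\varepsilon)\le c\Delta$. Finally, (2) gives $I_0\le h_0+h_{\rm b}(\varepsilon)+\varepsilon\log q$, and (12) gives the matching lower bound on $I_0$. ∎

### C. Interpolation

Let $u=(u_0,\dots,u_3)$ be a subprobability vector. Consider the memoryless channel that uses mode $k$ with probability $u_k$ and otherwise outputs a blank. Let $nI(u)$ be its mutual information, and let $P_i$ be the posterior of $G_i$ given the other outputs.

The chain rule gives $\partial I/\partial u_k=\overline{\mathbb E\,I_k(P_i)}$, as in the area theorem [16]. Put

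$$
\Phi(u)=I(u)-\sum_ku_k\bar h_k,\qquad \bar\Delta(u)=\overline{\mathbb E\,\Delta(P_i)} .
$$

By Lemma 3, there is a constant $c_*\ge1$ such that

$$
\frac{\partial\Phi}{\partial u_2}-\frac{\partial\Phi}{\partial u_1}=\bar\Delta(u)\ge0,\qquad
\left|\frac{\partial\Phi}{\partial u_k}\right|\le c_*\bar\Delta(u). \tag{13}
$$

We regard $w_a$ as a vector with $u_3=0$.

Let $\tilde{\mathbf J}$ be any state sequence, possibly dependent on $\mathbf G$, such that $(\mathbf G,\tilde{\mathbf J})$ is independent of the remaining channel randomness. Let $\mathbf Y_a$ and $\tilde{\mathbf Y}_a$ be the outputs of $W_a^n$ with uniform states and with states $\tilde{\mathbf J}$, respectively. Define

$$
n\tilde I(a)=H(\tilde{\mathbf Y}_a)-H(\mathbf Y_a|\mathbf G)
=H(\tilde{\mathbf J})-nr\log2+I(\mathbf G;\tilde{\mathbf Y}_a|\tilde{\mathbf J}).
$$

Differentiating conditionally on $\tilde{\mathbf J}$ and using $\Delta\ge0$ shows that $\tilde I(a)+a\bar\eta$ is nondecreasing in $a$.

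Our test channel will have output $\mathbf Z=\tilde{\mathbf Y}_{a^*}$, where

$$
(\delta-a^*)\log4=t^2\big(\tfrac12\mu^2\bar\rho+1\big).
$$

We have $D(w_{a^*}\|v)=O(t^3)$ and $\sum_kw_a(k)\log(v(k)/w(k))=(2a-\delta)\log2$. Consequently,

$$
D(w_{a^*}\|w)=\delta\log2-t^2\big(\tfrac12\mu^2\bar\rho+1\big)+O(t^3) \tag{14}
$$

and $\bar D_{a^*}=\bar D_\delta+t(\frac12\mu^2\bar\rho+1)+O(t^2)$. The value of $Q$ does not depend on the state or the observation, so $D(P_{\mathbf Z}\|Q^n)=n\bar D_{a^*}-n\tilde I(a^*)$. With (4), this gives

$$
I_W+\tfrac1nD(P_{\mathbf Z}\|Q^n)=\Gamma+t(\mu^2\bar\rho+1)-\big[\tilde I(a^*)+a^*\bar\eta-I_W\big]+O(t^2). \tag{15}
$$

For independent uniform states, the bracket is $\Phi(v)-\Phi(w)+O(t^2)$. If $\Phi(v)-\Phi(w)\ge t(\mu^2\bar\rho+3c_0\mu+3)$, Lemma 2 follows from (14) and (15). We may therefore assume that

$$
\Phi(v)-\Phi(w)=O(t). \tag{16}
$$

### D. Stability of the cells

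Let $\theta=\delta/(9c_*)$ and $a\in[\delta/3,2\delta/3]$. Let $u$ be a subprobability vector with $\|u-w_a\|_1\le3\theta$. By (13), $\Phi$ is nondecreasing on the segment from $w$ to $u$ and on the segment from $u$ to $v$. Hence

$$
\Phi(w)\le\Phi(u)\le\Phi(v). \tag{17}
$$

Put $w_a^-=w_a-(\theta,\theta,\theta,0)$. Integrating (13) over $a$ and using (16) and (17), we find $a_0\in[\delta/3,2\delta/3]$ with

$$
\bar\Delta(w_{a_0})+\bar\Delta(w^-_{a_0})=O(t/\delta)=O(\delta). \tag{18}
$$

From now on, $\mathbf Y$ is the output of $W_{a_0}^n$. It is a function of $(\mathbf G,\mathbf J,\boldsymbol\Omega)$, where $\Omega_i$ contains the mode, the difference $g'-g$, and the erasure indicator at position $i$. The three vectors are independent. Let $\mathbf Y^-$ be the output with mode vector $w^-_{a_0}$, obtained by randomly blanking entries of $\mathbf Y$.

Let $P_i$ and $P_i^-$ be the posteriors of $G_i$ given $\mathbf Y_{\sim i}$ and $\mathbf Y^-_{\sim i}$. Put $F_i=F(P_i)$ and $F_i^-=F(P_i^-)$, and let $\alpha_i$ and $\alpha_i^-$ be their guesses.

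When $\Delta(P_i)$ is below a fixed threshold, $P_i\ge1/(2q)$ on $F_i$. If also $F_i\ne F_i^-$, then $G_i\notin F_i^-$ has conditional probability at least $1/(2q)$, because the two cells have equal size. Lemma 3 and (18) thus give

$$
\overline{\Pr[G_i\notin F_i^-]}=O(\delta),\qquad \overline{\Pr[F_i\ne F_i^-]}=O(\delta). \tag{19}
$$

Any two versions of $\mathbf Y$ that share the same $\mathbf Y^-$ therefore have the same guesses, except with average probability $O(\delta)$. We draw two conclusions.

**(S1)** *Resampling each state independently with probability $\theta$ changes $\alpha_i$ with average probability $O(\theta)$.*

Indeed, blank the resampled positions. Each mode loses probability at most $\theta$, and further blanking produces a common $\mathbf Y^-$.

**(S2)** *Resampling all of $\boldsymbol\Omega$ changes $\alpha_i$ with average probability $O(\delta)$.*

To see this, assign the positions independently to $\lceil3\delta/\theta\rceil=O(1)$ groups and resample one group at a time. At each step, blank the positions of the group whose old or new mode is nonzero. The two outputs agree elsewhere, and again each mode loses probability at most $\theta$.

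### E. From guesses to a configuration

For a function $f$ of the states, let $\partial_if=f-\mathbb E_{J_i}f$. Write $\phi_i=\phi_{\alpha_i}(j_i)$, and note that $\alpha_i$ does not depend on $j_i$.

Call a guess-valued function $\alpha_i$ *elementary* if each component $\alpha_{i,\nu}$ is either constant or equal to $j_{i'}+\text{const}$ for a position $i'$ with name $\nu$. In the second case we call $i'$ a *partner* of $i$ and write $\pi_i(\nu)=i'$. For $\tau\in\Theta_i$, let $\mathcal E(i,\tau)$ consist of $i$ and its partners with names in $\mathcal N_\tau$.

**Lemma 4.** *On a finite set of colored positions, let each $\alpha_i$ be a function of the states at the other positions. Suppose that $\partial_{i'}\phi_i=\partial_i\phi_{i'}$ for all $i\ne i'$. Then every $\alpha_i$ is elementary. Moreover, $i'\in\mathcal E(i,\tau)$ implies $\tau\in\Theta_{i'}$ and $\mathcal E(i',\tau)=\mathcal E(i,\tau)$.*

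*Proof:* Let $\phi_{i,m}=\sigma_m(\alpha_i)\chi_{m,\nu_i}(j_i)$ if $i$ has port $m$, and let $\phi_{i,m}=0$ otherwise. Since the $\mu_m$ are linearly independent over $\mathbb Q$, we have $\partial_{i'}\phi_{i,m}=\partial_i\phi_{i',m}$ for each $m$. In Fourier terms:

($*$) A character involving both $i$ and $i'$ has the same coefficient in $\phi_{i,m}$ and in $\phi_{i',m}$.

Let $i$ have name $\nu$, and take $\tau\in\Theta_i$ and $\nu'\in\mathcal N_\tau\setminus\{\nu\}$. Fix a nontrivial character $\chi'$ and put $h_{\chi'}=\chi'(\alpha_{i,\nu'})$. For each nontrivial $\chi$, the port of type $\tau$ with characters $\chi$ at $\nu$ and $\chi'$ at $\nu'$ has $\phi_{i,m}=\chi(j_i)h_{\chi'}$.

Suppose that a character $\psi$ in the spectrum of $h_{\chi'}$ involves $i'$. By ($*$), either $\nu_{i'}=\nu$ and $\psi_{i'}=\chi$, or $\nu_{i'}=\nu'$ and $\psi_{i'}=\chi'$. The first case cannot hold for all choices of $\chi$, so the second holds.

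If $\psi$ involved another position $i''$, that position would also have name $\nu'$. By ($*$), $\chi(\alpha_{i',\nu})$ would then depend on $i''$. This contradicts the preceding paragraph applied to $i'$.

Thus $h_{\chi'}$ is a $\pm1$-valued affine function of the independent signs $\chi'(j_{i'})$. It must be $\pm1$, or $\pm\chi'(j_{i'})$ for a single $i'$. Since $h_{\chi'}h_{\chi''}=h_{\chi'\chi''}$, either all these functions are constant or they all use the same $i'$. Hence $\alpha_i$ is elementary.

For the main port of $\tau$, we now have $\phi_{i,m}=\pm\prod_{i'\in\mathcal E(i,\tau)}\chi_\tau(j_{i'})$. The last assertion follows from ($*$). ∎

We next apply Lemma 4 approximately. For each value of $\xi=(\mathbf G,\boldsymbol\Omega)$, regard $f=-\log P_{\mathbf Y}(\mathbf Y)$ as a function of $\mathbf J$. Norms are taken in $L^2$ of the uniform states.

Only the term $-\log P(Y_i|\mathbf Y_{\sim i})$ of $f$ depends on $J_i$. It is the self-information of a variable on a bounded alphabet, so $\mathbb E(\partial_if)^4\le c$. If $K_i=0$, $G_i\in F_i$, and $P_i$ is close to uniform on $F_i$, then (2) shows that $\partial_if$ is close to $\phi_i$. Hence (18) and Lemma 3 give

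$$
\overline{\mathbb E\|\partial_if-\phi_i\|^2}=o(1).
$$

Call $i$ *good* for $\xi$ if $\|\partial_if-\phi_i\|\le\varepsilon_\delta$. We let $\varepsilon_\delta\to0$ so slowly that the set $\mathcal B$ of the other positions has expected size $o(n)$.

For good $i$ and $i'$, the identity $\partial_i\partial_{i'}f=\partial_{i'}\partial_if$ gives $\|\partial_{i'}\phi_i-\partial_i\phi_{i'}\|\le2\varepsilon_\delta$. This difference takes values in a fixed finite set, so it vanishes with probability $1-o(1)$. A union bound yields:

**(S3)** *Given a bounded set of good positions, fix the states outside it at random. With probability $1-o(1)$, Lemma 4 applies to the restricted guesses on that set.*

Suppose that resampling at rate $\theta$ changes a bounded function with probability $p$. By Parseval's identity, its Fourier weight on characters involving more than $k$ positions is at most $cp/(k\theta)$, for $k\le1/\theta$. By (S1), this weight is $O(1/k)$ on average for $\phi_i$ and for the indicator of each value of $\alpha_i$.

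The positions in $\mathcal B$ have little effect on the others. Let $\mathbb E_{\mathcal B}$ average over their states. Splitting the spectrum at level $k$ gives

$$
\mathbb E\sum_{i\notin\mathcal B}\|\phi_i-\mathbb E_{\mathcal B}\phi_i\|^2
\le O(n/k)+2n\varepsilon_\delta^2+2k\,\mathbb E\sum_{i'\in\mathcal B}\|\partial_{i'}f\|^2 .
$$

The last sum has expectation $o(n)$, by the fourth-moment bound and the Cauchy–Schwarz inequality. Since $k$ is arbitrary, the left side is $o(n)$. Distinct guesses have distinct functions $\phi_\alpha$. Therefore, resampling the states in $\mathcal B$ changes $\alpha_i$ with average probability $o(1)$.

We now use the following consequence of Bourgain's junta theorem [17], [18].

> For every $K,\varepsilon>0$ there are $k$ and $D$ with the following property. Every $\pm1$-valued function on a Boolean cube whose Fourier weight above degree $k$ is at most $K/k$ agrees, with probability at least $1-\varepsilon$, with a function of at most $D$ variables.

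Fix $\varepsilon>0$. By Markov's inequality, the theorem applies with $K=O(1/\varepsilon)$ to the signed indicators of the values of $\alpha_i$, except on a set of pairs $(\xi,i)$ of average probability $\varepsilon$. By the preceding paragraph, we can then fix the states in $\mathcal B$ in the approximating function. So, for all but an $O(\varepsilon)$ fraction of the pairs, $i$ is good and $\alpha_i$ is $O(\varepsilon)$-close to a function of boundedly many good positions.

Apply (S3) to these positions together with $i$. Some restriction of $\alpha_i$ is both elementary and $O(\varepsilon)$-close to the approximating function. Hence $\alpha_i$ itself is $O(\varepsilon)$-close to an elementary function.

Let $\varepsilon\to0$ slowly. In expectation, all but $o(n)$ positions are then *regular*: they are good, and $\alpha_i$ agrees with probability $1-o(1)$ with an elementary function $\hat\alpha_i$ whose partners are good. From now on, partners and the sets $\mathcal E(i,\tau)$ refer to $\hat\alpha_i$.

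On any bounded set of good positions, some restriction satisfies the hypothesis of Lemma 4 and makes $\alpha_i=\hat\alpha_i$ identically at its regular positions. We use this twice.

First, two regular positions with the same name $\nu$ cannot have a common partner $i'$. Otherwise Lemma 4, applied to these three positions, would make each of them equal to $\pi_{i'}(\nu)$. Each position is thus the partner of at most $|\mathcal N|$ regular positions. Call a pair $(i,\tau)$ with $\tau\in\Theta_i$ *sound* if $i$ and all members of $\mathcal E(i,\tau)$ are regular. In expectation, all but $o(n)$ pairs are sound.

Second, for a sound pair, apply Lemma 4 to $\mathcal E(i,\tau)$ and the partners of its members. This shows that the sound pairs are partitioned into *classes* $\mathcal E\times\{\tau\}$, with $\mathcal E(i,\tau)=\mathcal E$ for all $i\in\mathcal E$. The number of classes is

$$
n_1=\sum_{(i,\tau)\text{ sound}}\frac1{|\mathcal E(i,\tau)|}.
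$$

Set $\pi_i(\nu_i)=i$ and complete the maps $\pi_i$ arbitrarily to a configuration. A position is correct if all its pairs are sound and satisfy $|\mathcal E(i,\tau)|=|\mathcal N_\tau|$. By assumption, at least $\gamma n$ positions are incorrect. Each sound pair with $|\mathcal E(i,\tau)|<|\mathcal N_\tau|$ contributes at least $1/|\mathcal N_\tau|+1/|\mathcal N|^2$ to $n_1$. Hence, with probability $1-o(1)$ over $\xi$,

$$
n_1\ge n(\bar\rho+\gamma_1),\qquad \gamma_1=\frac{\gamma}{2|\mathcal N|^2}. \tag{20}
$$

### F. Biasing the states

The test channel privately draws an independent copy $\boldsymbol\Omega'$ of $\boldsymbol\Omega$ and forms the classes for $\xi'=(\mathbf G,\boldsymbol\Omega')$. Put $\beta=t\mu\sqrt{n\bar\rho/n_1}$ if (20) holds, and $\beta=0$ otherwise.

The *leader* of a class $\mathcal E\times\{\tau\}$ is the largest $i\in\mathcal E$. Let $\hat\sigma_{i,\tau}=\sigma_m(\hat\alpha_i)$, where $m$ is the main port of $\tau$. This sign depends only on the states in $\mathcal E\setminus\{i\}$, all of which precede $i$. We draw $\tilde J_1,\dots,\tilde J_n$ in order. The density of $\tilde J_i$ with respect to the uniform distribution is $1-\beta b_i$, where

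$$
b_i(j)=\sum_{\tau:\ i\text{ leads a class of type }\tau}\hat\sigma_{i,\tau}(\tilde{\mathbf J})\,\chi_\tau(j).
$$

Since the $\chi_\tau$ are orthonormal, the conditional divergences of the states sum to at most $\frac12t^2\mu^2n\bar\rho+O(nt^3)$. Together with (14), this gives the divergence bound in Lemma 2.

It remains to show that the bias increases the output entropy. Write $\tilde{\mathbf Y}=\tilde{\mathbf Y}_{a_0}$. We couple it to $\mathbf Y$ as follows. Fix $\lambda\ge2r\mu$, and let $\mathcal S$ contain each position independently with probability $\lambda t$. At step $i$, draw $\hat J_i$ with density $1-\beta b_i/(\lambda t)$. Set $\tilde J_i=\hat J_i$ if $i\in\mathcal S$, and $\tilde J_i=J_i$ otherwise. This produces the required distribution of $\tilde{\mathbf J}$ for every $\lambda$.

Let $\hat Y_i$ be the output determined by $(G_i,\hat J_i,\Omega_i)$, and define

$$
U_i^0=\big(\mathcal S\setminus\{i\},\ \mathbf Y_{\mathcal S^c\setminus\{i\}}\big),\qquad
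U_i=\big(U_i^0,\ \tilde{\mathbf Y}_{\mathcal S\cap[i-1]}\big).
$$

The event $i\in\mathcal S$ is independent of $(U_i,Y_i,\hat Y_i)$. We have $H(\tilde{\mathbf Y})\ge H(\tilde{\mathbf Y}|\mathcal S)$ and $H(\mathbf Y)=H(\mathbf Y|\mathcal S)$. Expanding both entropies, with the positions outside $\mathcal S$ first, gives

$$
\tilde I(a_0)-I(w_{a_0})\ge\lambda t\ \overline{\big(H(\hat Y_i|U_i)-H(Y_i|U_i^0)\big)}. \tag{21}
$$

We first show that the biased outputs in $U_i$ reveal little about $G_i$. Let $\mathcal T$ be an independent random set that contains each position with probability $\theta$. Revealing $\mathbf G_{\mathcal T}$ changes the mode vector to $(1-\theta)w_{a_0}+(0,0,0,\theta)$. By (16) and (17),

$$
\tfrac1nH(\mathbf G_{\mathcal T}|\mathcal T,\mathbf Y)=\tfrac\theta2\,\overline{\log q}+O(t).
$$

Conditioning further on $(\mathcal S,\tilde{\mathbf Y}_{\mathcal S})$ reduces the left side by at most $c\lambda t$. The pair $(U_i,Y_i)$ is a function of $(\mathcal S,\mathbf Y,\tilde{\mathbf Y}_{\mathcal S})$. Subadditivity of entropy therefore gives, for fixed $\lambda$,

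$$
\overline{H(G_i|U_i,Y_i)}\ge\tfrac12\overline{\log q}-o(1).
$$

Given $G_i$, the output $Y_i$ is independent of $U_i$. Hence (12) implies $H(G_i|U_i,Y_i)\le\frac{1+3\delta}2H(G_i|U_i)$, and so

$$
\overline{H(G_i|U_i)}\ge\overline{\log q}-o(1). \tag{22}
$$

Since $\lambda t\le\theta$ for small $\delta$, we can generate $\mathbf Y^-_{\sim i}$, and hence $F_i^-$, from $U_i^0$ by further independent blanking. The following bounds hold on average over $i$. The first two follow from (2), (19), and Fano's inequality. The third holds because the density of $\hat J_i$ is within $r\mu/\lambda$ of one.

$$
\begin{aligned}
H(Y_i|U_i^0)&\le r\log2+\tfrac12\log q+o(1),\\
H\big(G_i\,\big|\,\hat J_i,o_{\hat J_i}(G_i),U_i\big)&\le\tfrac12\log q-\mathbb E\,\phi_{\alpha_i^-}(\hat J_i)+o(1),\\
H(\hat J_i|G_i,U_i)&\ge r\log2-c/\lambda^2 .
\end{aligned}
$$

Mode 0 has probability $1-3\delta$, so

$$
H(\hat Y_i|U_i)\ge H(G_i|U_i)+H(\hat J_i|G_i,U_i)-H\big(G_i\,\big|\,\hat J_i,o_{\hat J_i}(G_i),U_i\big)-O(\delta).
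$$

Substituting these bounds and (22) into (21), we obtain

$$
\tilde I(a_0)-I(w_{a_0})\ge\lambda t\ \overline{\mathbb E\,\phi_{\alpha_i^-}(\hat J_i)}-ct/\lambda-o(t). \tag{23}
$$

Given $\xi'$ and the earlier states, $\hat J_i$ is independent of $\alpha_i^-$. By (2) and orthogonality,

$$
\lambda t\,\mathbb E\,\phi_{\alpha_i^-}(\hat J_i)
=\mathbb E\Big[\beta\sum_{\tau}\hat\sigma_{i,\tau}(\tilde{\mathbf J})\sum_{m:\ \chi_{m,\nu_i}=\chi_\tau}\mu_m\sigma_m(\alpha_i^-)\Big],
$$

where $\tau$ ranges over the types of the classes led by $i$. With average probability $1-o(1)$,

$$
\alpha_i^-=\alpha_i(\mathbf G,\mathbf J,\boldsymbol\Omega)=\alpha_i(\mathbf G,\mathbf J,\boldsymbol\Omega')=\hat\alpha_i(\mathbf J)=\hat\alpha_i(\tilde{\mathbf J}).
$$

These equalities follow, in order, from (19), from (S2), from regularity, and from the fact that $\mathcal S$ rarely contains a partner of $i$.

On this event, the main port of $\tau$ contributes at least $\beta\mu$ for each class. The auxiliary ports contribute at least $-\beta c_1$, where $c_1$ depends only on the template. The left side of (23) does not depend on $\lambda$, which may be taken arbitrarily large. For $\mu>c_1$, (20) and the definition of $\beta$ thus give

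$$
\tilde I(a_0)-I(w_{a_0})\ge(\mu-c_1)\frac{\mathbb E[\beta n_1]}n-o(t)
\ge t\mu(\mu-c_1)\sqrt{\bar\rho(\bar\rho+\gamma_1)}-o(t). \tag{24}
$$

Both $\tilde I(a)+a\bar\eta$ and $I(w_a)+a\bar\eta$ are nondecreasing, and $a_0\le a^*$. The bracket in (15) is therefore at least the left side of (24). Since $1/|\mathcal N|\le\bar\rho\le r$, we conclude that

$$
I_W+\tfrac1nD(P_{\mathbf Z}\|Q^n)\le\Gamma-t\big(\gamma_2\mu^2-c_2\mu-1\big)+o(t),
$$

where $\gamma_2>0$ and $c_2$ depend only on the template and $\gamma$. Choosing $\mu$ with $\gamma_2\mu^2\ge(c_2+3c_0)\mu+3$, and then $\delta$ small, gives (10). This proves Lemma 2 and Theorem 3. ∎
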